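# Counting direct connections without sparsity: the sample size needed for the distribution of partial correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of brain connectivity often compare groups by how many direct connections, meaning sizeable partial correlations, lie within or between lobes. When the number of subjects $n$ is below the number of regions $p$, these counts are usually read from a network fitted under a sparsity assumption. We determine how many subjects are needed without that assumption. The data are Gaussian, with covariance eigenvalues in a known fixed interval $[1,K]$, $K>1$. The target is the fraction of pairs whose absolute partial correlation exceeds $s/\sqrt p$, as a function of $s$, and error is measured in a weighted $L^1$ distance. For $n\le p$, uniformly consistent estimation is possible if and only if $n=p/(\log p)^{o(1)}$. More precisely, the sample size for error $\varepsilon$ is $p/(\log p)^\alpha$, where

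$$\alpha\sim\frac{\log\big((\sqrt K+1)/(\sqrt K-1)\big)}{\log(1/\varepsilon)}$$

as first $p\to\infty$ and then $\varepsilon\to0$. Direct connections can therefore be counted at sample sizes where, in the worst case, they cannot be located better than by guessing.

*Keywords:* Brain connectivity; Partial correlation; Inverse covariance; Sample complexity; Deconvolution

## Introduction

Alzheimer's disease alters the way brain regions interact. Huang et al. (2010) studied these changes by applying sparse inverse covariance estimation (SICE; Yuan and Lin, 2007) to PET data. Many of their findings concern *amounts* of direct connection. At several strength levels, patients had fewer direct connections than controls in the temporal lobe and more in the frontal lobe. Sparsity was introduced because the number of subjects can be close to, or below, the number of regions.

Their work leaves open whether such amounts can be learned when the network is not sparse. It also gives no measure of strength for direct connections, since its monotone property concerns only connected components. Those components were later shown to be the components of the thresholded sample covariance matrix (Witten et al., 2011; Mazumder and Hastie, 2012).

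One approach to counting is to test every pair. Liu (2013) and Ren et al. (2015) give suitable tests for $n<p$ under sparsity. Das and Dickhaus (2026) combine edgewise tests to estimate the proportion of edges under weak dependence conditions, and show that their estimator asymptotically underestimates it. Schäfer and Strimmer (2005) fit a mixture to regularized partial correlations, without a consistency theorem for the setting considered here.

A second approach is to estimate a functional directly. Without spectral restrictions, a single entry of the inverse covariance requires order $p$ samples (Eldan, 2011). Under spectral bounds, Kong and Valiant (2017, 2018) estimate the covariance spectrum, and the residual variance of a regression, from $o(p)$ samples by polynomial approximation. This is the closest work to ours. Neither functional determines how many connections there are. The accuracy of such estimates is also far coarser than $p^{-1/2}$, the size of a typical partial correlation in a dense network.

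A third approach is deconvolution, which recovers the distribution of many effects that are individually hidden by noise (Stefanski and Carroll, 1990; Jin and Cai, 2007). For the proportion of zeros in a covariance matrix, see Jiang (2015). Deconvolution needs a nearly unbiased measurement of each effect. The sample covariance supplies this for ordinary correlations, but it has no inverse when $n<p$.

In this paper we combine the last two approaches to estimate the whole distribution of partial correlation strengths from $o(p)$ subjects, assuming only normality and known eigenvalue bounds. We then prove a matching threshold. The lower bound hides a matrix in a chain of random factors and shows that each factor multiplies the information about its entries by order $n/p$. To our knowledge, both directions are new.

## Method

### The amount of direct connection at every strength level

We observe $n$ independent vectors from $\mathcal N(0,\Sigma)$ on $\mathbb R^p$. An unknown mean can be removed at the cost of one subject. For a known fixed $K>1$, assume

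$$I\preceq\Sigma\preceq KI.\tag{1}$$

Put $\Theta=\Sigma^{-1}$ and

$$\rho_{ij}=-\frac{\Theta_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}},\qquad x_{ij}=\sqrt p\,|\rho_{ij}|,\qquad \bar p=\binom p2,\qquad \beta=\frac{\sqrt K-1}{\sqrt K+1}.$$

By (1), the average of $x_{ij}^2$ over pairs is at most $2K^2$. Throughout, positive constants $c,C$ depend only on $K$, and $c_k,C_k$ may also depend on an integer $k$. Unmarked matrix norms are operator norms.

**Definitions:** Let $\mathcal P$ be a prespecified set of pairs $i<j$, such as the pairs within one lobe or between two lobes. Its *connectivity curve* is

$$N_{\mathcal P}(s)=\bar p^{-1}\#\{(i,j)\in\mathcal P:x_{ij}>s\},\qquad s\ge0.$$

The loss and the minimax risk are

$$\operatorname{dist}(\hat N,N)=\int_0^\infty(1+s)|\hat N(s)-N(s)|\,ds,\qquad R(n,p)=\max_{\mathcal P}\inf_{\hat N}\sup_\Sigma\mathbb E\operatorname{dist}(\hat N,N_{\mathcal P}),$$

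where $\Sigma$ ranges over (1). The weight $1+s$ makes the loss sensitive both to order $p^2$ weak connections and to order $p$ strong ones.

### Estimating the connectivity curve

Fix $k\ge1$. The estimator has four steps.

**(i) Approximate the inverse.** With $\mathsf T_j$ the Chebyshev polynomials, define $q_j$ by

$$1-xq_j(x)=\mathsf T_{j+1}\Big(\frac{K+1-2x}{K-1}\Big)\Big/\mathsf T_{j+1}\Big(\frac{K+1}{K-1}\Big).$$

The denominator is $(\beta^{j+1}+\beta^{-j-1})/2$. Hence $q_j$ has degree $j$ and

$$\sup_{1\le x\le K}|q_j(x)-1/x|\le2\beta^{j+1}.\tag{2}$$

**(ii) Estimate the polynomial without bias.** Form sample covariance matrices $S_1,\dots,S_{2k}$, without centering, from disjoint batches of $\nu=\lfloor n/(2k)\rfloor$ subjects. Write $q_k(x)=\sum_j a_jx^j$ and set

$$T_0=a_kI,\qquad T_l=a_{k-l}I+S_lT_{l-1},\qquad T=T_k.$$

Let $\hat d_i$ be $T_{ii}$ clipped to $[1/K,1]$, and put $\hat y_{ij}=\sqrt p\,T_{ij}/(\hat d_i\hat d_j)^{1/2}$.

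**(iii) Estimate the noise variances.** Let $V_*=C_k(p/n)^k$, with the constant from (A-3). Let $\hat V_{ij}$ be the following quantity, clipped to $[0,V_*]$:

$$\frac{p}{\nu\hat d_i\hat d_j}\sum_{l=1}^k(S_1\cdots S_{2(k-l)+1})_{ii}\,(T_{l-1}^\top S_lT_{l-1})_{jj}.$$

**(iv) Deconvolve.** Let $\zeta$ have density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function $\psi$ vanishes outside $[-1,1]$. Put

$$B=\sqrt{\frac{\log p}{5V_*}},\qquad\hat\Phi(t)=\bar p^{-1}\sum_{\mathcal P}e^{t^2\hat V_{ij}/2}\cos(t\hat y_{ij}).$$

If $B<1$, output $\hat N=0$. Otherwise output

$$\hat N(s)=\begin{cases}\displaystyle\frac{|\mathcal P|}{\bar p}-\frac1\pi\int_{-B}^B\frac{\sin ts}{t}\,\psi(t/B)\,\hat\Phi(t)\,dt,&s\le p^{1/10},\\[2mm]\bar p^{-1}\#\{(i,j)\in\mathcal P:|\hat y_{ij}|>s\},&s>p^{1/10}.\end{cases}\tag{3}$$

The computation consists of $O(k)$ matrix products and one-dimensional integrals.

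## Results

### The required number of subjects

**Theorem 1.** Fix $K>1$ and an integer $k\ge1$.

(a) For all large $p$, all $n\le p$, every $\mathcal P$ and every $\Sigma$ satisfying (1), the estimator above obeys

$$\mathbb E\operatorname{dist}(\hat N,N_{\mathcal P})\le C\beta^k+C_k\sqrt{\frac{(p/n)^k}{\log p}}.$$

(b) Suppose that $p\to\infty$ and $(n/p)^k\log p\to0$. Let $N$ be the curve of all pairs. Then, with the infimum over all estimators and the supremum over (1),

$$\liminf\ \inf_{\hat N}\sup_\Sigma\ \mathbb E\int_0^\infty|\hat N(s)-N(s)|\,ds\ \ge\ \beta^ke^{-C\log^2(k+1)}.$$

The two parts are proved in Appendices A and B. They meet at $n\asymp p/(\log p)^{1/k}$ and have the same exponential rate in $k$.

**Theorem 2.** Fix $K>1$.

(a) For $n\le p$ and $p\to\infty$, the risk $R(n,p)$ tends to zero if and only if $\log(p/n)=o(\log\log p)$.

(b) Write the least $n$ with $R(n,p)\le\varepsilon$ as $p/(\log p)^{\alpha_\varepsilon(p)}$. As $\varepsilon\to0$, both $\liminf_p\alpha_\varepsilon(p)$ and $\limsup_p\alpha_\varepsilon(p)$ equal

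$$(1+o(1))\,\frac{\log(1/\beta)}{\log(1/\varepsilon)}.$$

*Proof.* Under the condition in (a), Theorem 1(a) gives $\limsup R\le C\beta^k$ for every $k$. If the condition fails, then $p/n\ge(\log p)^\delta$ along a subsequence, for some $\delta>0$. Theorem 1(b) then applies with $k>1/\delta$.

For (b), let $k_+$ be the least $k$ with $C\beta^k\le\varepsilon/2$. Let $k_-$ be the largest $k$ with $\beta^ke^{-C\log^2(k+1)}>\varepsilon$. Since $R$ is nonincreasing in $n$, Theorem 1 places both limits in $[1/k_+,1/k_-]$. Finally, $k_\pm\sim\log(1/\varepsilon)/\log(1/\beta)$. ∎

For example, $p/\log\log p$ subjects suffice for consistency, while $p/(\log p)^{0.001}$ do not.

### Counting connections and comparing groups

Suppose that every nonzero $|\rho_{ij}|$ in $\mathcal P$ is at least a known $\kappa>0$. Then $\bar pN_{\mathcal P}$ equals the number of arcs in $\mathcal P$ throughout $[0,\kappa\sqrt p)$. Averaging $\bar p\hat N$ over this interval with weight $1+s$ estimates that number with error at most

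$$p\kappa^{-2}\operatorname{dist}(\hat N,N_{\mathcal P}).\tag{4}$$

If there are order $pd$ arcs and $\kappa\asymp d^{-1/2}$, the relative error vanishes under the condition of Theorem 2(a). This holds for every $d$ between $1$ and $p$.

For two groups that both meet this condition, the triangle inequality shows that the distance between their estimated curves is consistent for the distance between their true curves.

### Counting is easier than locating

Fix $\theta\in(0,1)$. Let $W$ be symmetric with zero diagonal and independent upper entries, equal to $+1$ or $-1$ with probability $\theta/2$ each and to $0$ otherwise. Put

$$\Theta=\frac{1+1/K}{2}I+\frac{1-1/K}{8\sqrt p}W.$$

With probability tending to one, $\|W\|\le3\sqrt p$, so (1) holds with room to spare. Changing one symmetric pair of entries then changes the law of the sample by $O(n/p)$ in Kullback–Leibler divergence.

Hence, when $n=o(p)$, every method misclassifies an expected fraction at least $\min(\theta,1-\theta)-o(1)$ of the pairs. A constant guess does equally well. Yet (4) estimates $\theta$ consistently at $n=p/\log\log p$.

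## Discussion

*The role of sparsity:* Under (1), amounts of direct connection can be estimated from fewer subjects than regions, however dense the network is. The saving is smaller than every power of $\log p$. Consistency with still fewer subjects requires an additional assumption, such as the sparsity used by SICE.

*Direct versus marginal connection:* Appendix A also applies to the polynomial $q(x)=x$, with diagonal entries clipped to $[1,K]$. It gives consistency for the curve of ordinary correlations once $n\gg p/\log p$. Direct connections are therefore strictly harder.

*Limitations and future work:* The results are asymptotic and convergence is slow, so they do not certify findings based on a few dozen regions. The lower bound concerns the curve over the class (1), and does not cover the subclass with a minimum arc strength used in (4). The factor $e^{-C\log^2(k+1)}$ may be improvable. We have not determined the optimal rate of convergence when $n/p$ is constant.

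## Appendix A. Proof of the upper bound

Write $\operatorname{avg}$ for $\bar p^{-1}\sum_{i<j}$. For $x,y\ge0$,

$$\int_0^\infty(1+s)\,|1_{x>s}-1_{y>s}|\,ds\le|x-y|(1+x+y).\tag{A-1}$$

The zero estimator thus has loss at most $C$, which settles the case $B<1$. Assume from now on that $B\ge1$. Then $p/n\le\log p$ and $B\le\sqrt{\log p}$.

The notation $O^*(u)$ means a bound of $u$ times a power of $\log p$, uniformly in $\Sigma$, $\mathcal P$ and the indices. For random quantities it means such a bound in each fixed moment norm.

### Step One: Fluctuations of the entries

Let $\Gamma=\mathbb ET=q_k(\Sigma)$, and let $d_i$ be $\Gamma_{ii}$ clipped to $[1/K,1]$. Define

$$y_{ij}=\frac{\sqrt p\,\Gamma_{ij}}{\sqrt{d_id_j}},\qquad\tilde y_{ij}=\frac{\sqrt p\,T_{ij}}{\sqrt{d_id_j}}.$$

By (2), $\|\Gamma-\Theta\|\le2\beta^{k+1}$. Since $\Theta_{ii}\in[1/K,1]$, it follows that

$$\operatorname{avg}(|y_{ij}|-x_{ij})^2\le C\beta^{2k},\qquad\operatorname{avg}y_{ij}^2\le C,\qquad|y_{ij}|\le C\sqrt p.\tag{A-2}$$

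Put $V_{ij}=\sum_{l=1}^kV_{ij,l}$, where

$$V_{ij,l}=\frac{p}{\nu d_id_j}(\Sigma^{2(k-l)+1})_{ii}\,\mathbb E(T_{l-1}^\top\Sigma T_{l-1})_{jj}.$$

We have $\mathbb ES_l^2=(1+1/\nu)\Sigma^2+(\operatorname{tr}\Sigma/\nu)\Sigma\preceq3K^2(p/\nu)I$. Induction gives $\mathbb E\|T_le_j\|^2\le C_k(p/n)^l$. Hence, for some $C_k\ge1$,

$$0\le V_{ij}\le C_k(p/n)^k=V_*.\tag{A-3}$$

Write $S_l=\Sigma^{1/2}G_l^\top G_l\Sigma^{1/2}/\nu$, where $G_l$ has independent standard normal entries. Then $\|G_l\|=O^*(\sqrt p)$ and $\|S_l\|=O^*(1)$. Consider any product of boundedly many matrices from $\Sigma,S_1,\dots,S_{2k}$. Its derivative with respect to $(G_l)_l$, as a map between Frobenius norms, has norm $O^*(p^{-1/2})$.

We use the Gaussian inequality $\|f-\mathbb Ef\|_{L^t}\le C(t)\,\||\nabla f|\|_{L^t}$, valid for $1\le t<\infty$ (Pisier, 1986). It shows that each entry of such a product is within $O^*(p^{-1/2})$ of its mean. Consequently $\hat d_i-d_i=O^*(p^{-1/2})$, and

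$$\hat V_{ij}-V_{ij}=O^*(p^{-1/2}),\qquad\tilde y_{ij}-y_{ij}=O^*(1),\qquad\hat y_{ij}-\tilde y_{ij}=O^*\big(p^{-1/2}(1+|y_{ij}|)\big).\tag{A-4}$$

In particular, $\hat y_{ij}-y_{ij}=O^*(1)$.

### Step Two: The characteristic function

Let $\Phi(t)=\bar p^{-1}\sum_{\mathcal P}\cos(ty_{ij})$. We show that

$$\sup_{|t|\le B}\mathbb E|\hat\Phi(t)-\Phi(t)|=O^*(p^{-2/5}).\tag{A-5}$$

The recursion for $T_l$ gives $T-\Gamma=\sum_l\Sigma^{k-l}(S_l-\Sigma)T_{l-1}$. Thus $\tilde y_{ij}-y_{ij}=\sum_lD_l$, where

$$D_l=\sqrt{p/(d_id_j)}\;u^\top(S_l-\Sigma)v,\qquad u=\Sigma^{k-l}e_i,\quad v=T_{l-1}e_j.$$

Given the earlier batches, $D_l$ is a sum of $\nu$ independent centered variables. Their third absolute moments sum to $O^*(p^{-1/2})$, and their variances sum to

$$\sigma_l^2=\frac{p}{\nu d_id_j}\big[(u^\top\Sigma u)(v^\top\Sigma v)+(u^\top\Sigma v)^2\big].$$

By Step One, $v^\top\Sigma v$ is within $O^*(p^{-1/2})$ of its mean. Also $\sum_i(u^\top\Sigma v)^2=\|\Sigma^{k-l+1}v\|^2=O^*(1)$. Therefore $\operatorname{avg}\mathbb E|\sigma_l^2-V_{ij,l}|=O^*(p^{-1/2})$.

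Replace the $\nu$ summands one at a time by Gaussians of the same variance, using a third-order Taylor bound. This gives

$$\operatorname{avg}\mathbb E\left|\mathbb E(e^{\mathrm itD_l}\mid S_1,\dots,S_{l-1})-e^{-t^2V_{ij,l}/2}\right|=O^*(p^{-1/2}).$$

Applying this for $l=k,k-1,\dots,1$, we obtain

$$\operatorname{avg}\left|\mathbb E\cos(t\tilde y_{ij})-e^{-t^2V_{ij}/2}\cos(ty_{ij})\right|=O^*(p^{-1/2}).$$

Define $\tilde\Phi(t)=\bar p^{-1}\sum_{\mathcal P}e^{t^2V_{ij}/2}\cos(t\tilde y_{ij})$. Since $e^{B^2V_*/2}=p^{1/10}$, its mean is within $O^*(p^{-2/5})$ of $\Phi(t)$. Its gradient with respect to $T$ has Frobenius norm $O^*(p^{-2/5})$. By Step One, its standard deviation is therefore $O^*(p^{-9/10})$. Finally, (A-2) and (A-4) give $\mathbb E|\hat\Phi(t)-\tilde\Phi(t)|=O^*(p^{-2/5})$. This proves (A-5).

### Step Three: The loss

Let $N^y$ be the curve formed from $|y_{ij}|$ in place of $x_{ij}$. By (A-1), (A-2) and Cauchy–Schwarz, $\operatorname{dist}(N^y,N_{\mathcal P})\le C\beta^k$. It remains to compare $\hat N$ with $N^y$. Put $s_0=p^{1/10}$.

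On $[0,s_0]$, replacing $\hat\Phi$ by $\Phi$ in (3) costs $O^*(s_0^3p^{-2/5})=O^*(p^{-1/10})$ in expected loss. By Fourier inversion, the resulting function is

$$\bar p^{-1}\sum_{\mathcal P}\Pr(|y_{ij}+\zeta/B|>s).$$

By (A-1), its distance from $N^y$ is at most $C/B$.

On $(s_0,\infty)$ we have $1+s\le2s^2/s_0$. The expected loss there is at most

$$\frac2{s_0}\operatorname{avg}\mathbb E\Big[|\hat y_{ij}-y_{ij}|\big(|y_{ij}|+|\hat y_{ij}-y_{ij}|\big)^2\Big]=O^*(p^{-1/10}).$$

For large $p$, the total is at most $C\beta^k+C/B$. ∎

## Appendix B. Proof of the lower bound

We construct two priors on (1) whose mean curves differ but whose samples are indistinguishable. The use of moment matching follows Lepski et al. (1999) and Cai and Low (2011). The link between Chebyshev approximation and inverses of banded matrices is due to Demko et al. (1984).

An estimator may ignore subjects, so we may increase $n$ and assume $p/\log^2p\le n\le p$. Put $\gamma=n/p$ and $r=\lceil4\log p\rceil$. Then $\gamma^kr\to0$.

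### Step One: Two laws with equal moments

**Lemma 1.** There are absolute constants $c_0,C_0>0$ such that, for every $r\ge2$, there exist symmetric laws $\mu_0,\mu_1$ on the integers in $[-2r,2r]$ with the following properties. Their first $r$ moments agree, their variances are at most $C_0$, and

$$\mu_0(\{0\})\ge c_0,\qquad\mu_1(\{0\})=0.$$

*Proof.* Let

$$\omega(x)=x(1-4x^2)(1-4x^2/9)\prod_{j=1}^r(1-x^2/j^2).$$

Place mass $1/\omega'(x)$ at each zero. This signed measure is symmetric and has mass $1$ at zero. By Lagrange interpolation, it annihilates polynomials of degree at most $2r+3$. For $1\le j\le r$,

$$|\omega'(j)|=|(1-4j^2)(1-4j^2/9)|\,\frac{(r+j)!(r-j)!}{r!^2}\ge cj^4.$$

At $x=1/2$ and $x=3/2$, the sine product gives $|x\prod_{j\le r}(1-x^2/j^2)|\ge1/\pi$, so $|\omega'(x)|\ge c$. Hence $\sum(1+x^2)/|\omega'(x)|$, summed over the zeros, is bounded by an absolute constant. The positive and negative parts have equal mass, at least $1$. Normalize them and dilate by $2$. ∎

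### Step Two: A chain of random factors

Let $\eta=c/k^3$, where $c$ will be chosen small, and let $L=\lceil C/\eta^2\rceil$.

Suppose that $\|F\|<1+\eta$ and that $D$ is at least $L$ times each dimension of $F$. To *split* $F$, draw $D$ independent centered Gaussian vectors with covariance

$$\frac1D\begin{pmatrix}(1+\eta)I&F\\F^\top&(1+\eta)I\end{pmatrix}.\tag{B-1}$$

Their upper parts form the columns of $A$, and their lower parts form the rows of $A'$. Call the split *good* if

$$\|A\|,\|A'\|\le1+0.6\eta,\qquad\|AA'-F\|\le\eta/10.$$

In dimension $d\le D$, the sample covariance of $D$ Gaussian vectors has relative operator-norm error at most $C\sqrt{d/D}$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Section 4.7). With the constant in $L$ large, a split is therefore good with at least this probability, where $d$ is the dimension of (B-1).

Put $h=\lceil\log_2k\rceil$ and $m=\lfloor p/((k+1)L^h)\rfloor$. We arrange regions in layers $0,\dots,k$. Layers $0$ and $k$ have size $m$. Start with an $m\times m$ orthogonal matrix $O$ attached to the interval $[0,k]$.

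In round $j=1,\dots,h$, cut each interval $[u,v]$ of length at least two at $\lfloor(u+v)/2\rfloor$. Give the new layer size $D=L^jm$. Split the attached matrix and attach its two factors to the two subintervals. After $k-1$ splits we have matrices $A_1,\dots,A_k$, and the layers contain at most $p$ regions.

Let $a=(K+1)/2$, $b=(K-1)/4$ and $\bar A_l=A_l/(1+\eta)$. Define $\Sigma$ to be symmetric block tridiagonal, with diagonal blocks $aI$ and $(l-1,l)$ block $b\bar A_l$. Unused regions are independent with variance $a$. If any split is not good, stop and set $\Sigma=aI$. This has probability at most $e^{-c_kp}$. Condition (1) always holds, because $a-2b=1$ and $a+2b=K$.

For $\iota\in\{0,1\}$, prior $\iota$ uses $O=e^M$. Here $M$ is antisymmetric, with

$$M_{ij}=\tau\xi_{ij}/\sqrt m\quad(i<j),\qquad\xi_{ij}\overset{\rm iid}{\sim}\mu_\iota,\qquad\tau=c_0/(10C_0).$$

### Step Three: The mean curves differ

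**Lemma 2.** Suppose that all splits are good. The block of partial correlations between layers $0$ and $k$ equals $g(O+\Xi)$, where $g$ depends only on $k$ and $K$, and

$$|g|\ge c\beta^k,\qquad\|\Xi\|\le C\sqrt{k^3\eta}.$$

*Proof.* Each split changes the product of the current factors by at most $(1+\eta)^k\eta/10$. Thus $\|\bar A_1\cdots\bar A_k-O\|\le2k\eta$.

Put $U_l=\bar A_{l+1}\cdots\bar A_k$, with $U_k=I$, and put $\Delta_l=(I-\bar A_l^\top\bar A_l)U_l$. The $\bar A_l$ are contractions. For a unit vector $x$, all $\|U_lx\|$ therefore lie in $[1-2k\eta,1]$, and

$$\|\Delta_lx\|^2\le\|U_lx\|^2-\|U_{l-1}x\|^2\le4k\eta.$$

Let $J$ be the scalar tridiagonal matrix indexed by $0,\dots,k$, with diagonal $a$ and off-diagonal $b$. Put $w=J^{-1}e_k$. Applying $\Sigma$ to the block column $(w_lU_l)_l$ gives blocks $1_{l=k}I-bw_{l-1}\Delta_l$, with the last term absent at $l=0$. Writing $\Theta_{[jl]}$ for the blocks of $\Theta$, we get

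$$\Theta_{[jk]}=w_jU_j+b\sum_{l=1}^kw_{l-1}\Theta_{[jl]}\Delta_l.$$

A polynomial in $\Sigma$ of degree below $|j-l|$ has zero $(j,l)$ block. So (2) gives $\|\Theta_{[jl]}\|\le2\beta^{|j-l|}$, and likewise $|w_l|\le2\beta^{k-l}$. Therefore

$$\|\Theta_{[0k]}-w_0O\|\le C\beta^k\sqrt{k^3\eta},\qquad\|\Theta_{[kk]}-w_kI\|\le C\sqrt{k^3\eta}.$$

Reversing the chain gives the second bound for $\Theta_{[00]}$ as well. We have $w_k\in[1/K,1]$. Since $a=b(\beta+\beta^{-1})$, Cramer's rule gives

$$|w_0|=\frac{b^k}{\det J}=\frac{\beta^{-1}-\beta}{b(\beta^{-k-2}-\beta^{k+2})}\ge c\beta^k.$$

Normalizing by the diagonal proves the lemma with $g=-w_0/w_k$. ∎

Choose the constant in $\eta$ so that $\|\Xi\|\le\tau c_0/10$. Put $s_*=|g|\tau\sqrt{p/m}$ and

$$\varphi(\Sigma)=\frac1{s_*}\int_0^{s_*}N(s)\,ds=\bar p^{-1}\sum_{i<j}\min(x_{ij}/s_*,1).$$

Call the $m^2$ pairs joining layers $0$ and $k$ *corner pairs*.

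All other pairs contribute equally to the mean of $\varphi$ under the two priors. Indeed, if $(A,A')$ is a split of $F$, then $(O_1A,A'O_2)$ has the law of a split of $O_1FO_2$ for orthogonal $O_1,O_2$, and goodness is preserved. The model started from $O$ thus has the law of the model started from $I$ with only layer $k$ rotated. It also has the law of that model with only layer $0$ rotated. So the principal submatrix of $\Theta$ omitting either end layer has a law independent of $O$. Every noncorner pair lies in one of these two submatrices.

For the corner pairs, antisymmetry gives $\|O-I-M\|_F\le\|M^2\|_F/2$. For large $p$,

$$\mathbb E\|M^2\|_F^2\le\tau^4(2C_0^2m+4r^2C_0)\le3C_0^2\tau^4m.$$

Use the same index set $1,\dots,m$ for both end layers. For $i\ne j$, the value $x_{ij}/s_*$ differs from $|\xi_{ij}|$ by at most $(\sqrt m/\tau)|(O-I-M+\Xi)_{ij}|$. By Cauchy–Schwarz, the expected average difference on the good event is at most $C_0\tau+c_0/10=c_0/5$. The $m$ positions with $i=j$ and the failure event contribute $o(1)$ to the average of $\min(x_{ij}/s_*,1)$.

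The mean of $\min(|\xi|,1)$ is $1$ under $\mu_1$ and at most $1-c_0$ under $\mu_0$. Hence, for large $p$,

$$\mathbb E_1\varphi-\mathbb E_0\varphi\ge\frac{c_0m^2}{2\bar p}\ge\frac{c_0m^2}{p^2}.\tag{B-2}$$

### Step Four: The sample depends weakly on the starting matrix

We use the Fock norm (Bargmann, 1961). Let $f$ be a complex polynomial in the entries of several matrices, and assign each matrix a scale $\lambda_i>0$. Define

$$\|f\|_\lambda^2=\mathbb E|f(\lambda_1Z_1,\lambda_2Z_2,\dots)|^2,$$

where all entries of the $Z_i$ are independent standard complex Gaussians. With unit scales this equals $\sum_{\mathbf j}\mathbf j!\,|f_{\mathbf j}|^2$, where the $f_{\mathbf j}$ are the coefficients of $f$.

**Lemma 3.** Let $W$ be a standard complex Gaussian matrix with $D$ rows. Let $f$ be a polynomial of degree at most $D$ in the above-diagonal entries of a matrix. Then

$$\mathbb E|f(W^\top W)|^2\le\mathbb E|f(\sqrt{3D}\,Z)|^2,$$

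where the transpose is taken without conjugation.

*Proof.* Phase invariance makes homogeneous parts of different degrees orthogonal on both sides. So assume that $f$ is homogeneous of degree $s$.

For symmetric $z$, write $f(z)$ as the contraction of $z^{\otimes s}$ with a tensor $\mathbf f$ having $s$ pairs of indices. Choose $\mathbf f$ invariant under the $2^ss!$ permutations that preserve the pairing, and zero when two paired indices coincide. Wick's formula gives

$$\mathbb E|f(Z)|^2=2^ss!\,\|\mathbf f\|_F^2,\qquad\mathbb E|f(W^\top W)|^2=\sum_{\sigma\in\mathfrak S_{2s}}w_\sigma\langle\mathbf f,\sigma\mathbf f\rangle.$$

Here $w_\sigma\ge0$ counts compatible choices of row indices. It depends only on $\sigma$ and $D$. Evaluating the Wick sum for a single column and the tensor $1$ gives

$$\sum_\sigma w_\sigma=\mathbb E\Big|\sum_{u=1}^DW_{u1}^2\Big|^{2s}=2^ss!\prod_{j=0}^{s-1}(D+2j)\le2^ss!\,(3D)^s.$$

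The second equality follows by applying the Laplacian $s$ times to $(\sum_uz_u^2)^s$. Now use $|\langle\mathbf f,\sigma\mathbf f\rangle|\le\|\mathbf f\|_F^2$. ∎

By conditioning, the lemma also holds when $f$ depends on further independent variables.

**Lemma 4.** For large $p$ there is a smooth family $Q_F\in L^1(\mathbb R^{n\times p})$, indexed by $m\times m$ matrices with $\|F\|<1+\eta$, with two properties.

1. For orthogonal $O$, the function $Q_O$ is within $2e^{-c_kp}$ in $L^1$ of the sample density averaged over the chain started from $O$.
2. For some $\lambda\le C_k\sqrt p\,\gamma^{k/2}$ and every polynomial $f$ of degree at most $r$,

$$\|f(\partial)Q_F\|_1\le C_k\|f\|_\lambda.\tag{B-3}$$

*Proof.* We first prove (B-3) for the complete list of factors, up to degree $2^kr$. We then undo the splits in reverse order, halving the permitted degree each time. All parameter matrices range over the open balls of radius $1+\eta$.

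Both stages use the Gaussian heat identity. Differentiating a Gaussian density in an off-diagonal covariance parameter $(i,j)$ has the same effect as applying $\partial_i\partial_j$ to its argument.

*The complete list.* Let $Q_{A_1,\dots,A_k}$ be the density of the sample for the block tridiagonal $\Sigma$. The heat identity converts $f(\partial)$ into the operator $\tilde f(\partial)$ in the data variables, where

$$\tilde f(W)=f\Big(\tfrac b{1+\eta}W_0^\top W_1,\dots,\tfrac b{1+\eta}W_{k-1}^\top W_k\Big).$$

Here $W$ has $n$ rows and $W_l$ consists of the columns in layer $l$.

Since $\Sigma\succeq I$, the density is the convolution of the standard Gaussian density $\phi$ with a probability measure. Cauchy–Schwarz and the orthogonality of Hermite polynomials give

$$\|f(\partial)Q\|_1\le\|\tilde f(\partial)\phi\|_1\le(\mathbb E|\tilde f(W)|^2)^{1/2},$$

with $W$ standard complex Gaussian. By Lemma 3, (B-3) holds with scale $b\sqrt{3n}/(1+\eta)$ for each factor.

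*Undoing a split.* Suppose that $Q_{A,A',Y}$ satisfies (B-3) up to degree $2s$, with scales $\lambda,\lambda',\lambda_Y$. Here $Y$ denotes the other factors.

Take a smooth cutoff $\chi$ with values in $[0,1]$. We require it to equal one for $\|A\|\le1+0.65\eta$, to vanish for $\|A\|>1+0.85\eta$, and to have partial derivatives of order $j$ bounded by $(Cj^2p/\eta)^j$. To construct it, convolve the indicator of the ball of radius $1+0.75\eta$ with a product of standard bumps supported on $[-\eta/(10p),\eta/(10p)]$.

Averaging over the split of $F$, define

$$Q_{F,Y}=\mathbb E[\chi(A)\chi(A')Q_{A,A',Y}].$$

This family is smooth, because the cutoffs have compact support and (B-1) is positive definite. The heat identity for (B-1), followed by integration by parts, gives

$$f(\partial)Q_{F,Y}=\mathbb E\big[\tilde f(\partial)\{\chi(A)\chi(A')Q_{A,A',Y}\}\big],\qquad\tilde f(z,z',y)=f(zz'/D,y).$$

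Let $f$ have degree at most $s$. At a good split the cutoffs are locally equal to one. By the induction hypothesis and Lemma 3, the integrand then has $L^1$ norm at most

$$C_k\|\tilde f\|_{(\lambda,\lambda',\lambda_Y)}\le C_k\|f\|_{(\lambda_F,\lambda_Y)},\qquad\lambda_F=\lambda\lambda'\sqrt{3/D}.$$

Since $c_kp\le D\le p$, a factor attached to an interval of length $l$ receives a scale between $c_k\sqrt p\,\gamma^{l/2}$ and $C_k\sqrt p\,\gamma^{l/2}$. In particular, all scales lie in $[1,p]$ for large $p$.

It remains to bound the contribution of splits that are not good. There are at most $p^2$ variables, and $s=O(\log p)$. The absolute coefficients of $\tilde f$ sum to at most those of $f$, and hence to at most $e^{C_k\log^2p}\|f\|_{(\lambda_F,\lambda_Y)}$. By Leibniz's rule and the induction hypothesis, each relevant partial derivative of $\chi\chi Q$ has $L^1$ norm at most $e^{C_k\log^2p}$. These splits have probability at most $e^{-c_kp}$, so they contribute $o(1)\|f\|_{(\lambda_F,\lambda_Y)}$.

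After $k-1$ such steps we obtain property 2. Property 1 holds because all cutoffs equal one when all splits are good. ∎

### Step Five: The priors are indistinguishable

Fix all entries of $\xi$ except one, and call that entry $t$. Write $M=M_0+tG$, where $\|G\|_F=\tau\sqrt{2/m}$. Put

$$O_0=e^{M_0},\qquad H(t)=e^{M_0+tG}-O_0.$$

Since $M_0$ is real and antisymmetric, Duhamel's formula gives, for complex $|t|\le8r$,

$$\|H(t)\|_F\le|t|\,\|G\|_F\,e^{|t|\|G\|}\le Cr/\sqrt m.$$

Therefore $\lambda\|H(t)\|_F\le\delta\sqrt r$, where $\delta=C_k\sqrt{\gamma^kr}\to0$.

Write $H\cdot z=\sum H_{uv}z_{uv}$. The polynomial $(H\cdot z)^j$ has norm $\sqrt{j!}\,(\lambda\|H\|_F)^j$ at scale $\lambda$. By (B-3),

$$\frac1{j!}\|(H(t)\cdot\partial)^jQ_F\|_1\le C_k\frac{(\delta\sqrt r)^j}{\sqrt{j!}}\qquad(j\le r).\tag{B-4}$$

Consider the entire $L^1$-valued function

$$\Psi(t)=\sum_{j<r}\frac1{j!}(H(t)\cdot\partial)^jQ_F\big|_{F=O_0}.$$

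For real $|t|\le2r$, the segment from $O_0$ to $O_0+H(t)$ lies in the closed unit ball. Taylor's theorem and (B-4) give

$$\|Q_{O_0+H(t)}-\Psi(t)\|_1\le C_k(\delta\sqrt e)^r.$$

On $|t|\le8r$, the inequality $\sum_jx^j/\sqrt{j!}\le\sqrt2\,e^{x^2}$ gives $\|\Psi(t)\|_1\le C_ke^{\delta^2r}$. By Cauchy's estimates, on $|t|\le2r$ the function $\Psi$ is within $C_ke^{\delta^2r}4^{-r}$ of a polynomial in $t$ of degree $r$.

That polynomial has the same integral under $\mu_0$ and $\mu_1$. For large $p$, changing the law of one entry therefore changes $\mathbb EQ_O$ by at most $2^{-r}$ in $L^1$. Change the entries one at a time and apply property 1 of Lemma 4. The two laws of the sample are then at total variation distance at most

$$p^22^{-r}+4e^{-c_kp}=o(1).$$

Finally, let $\hat N$ be any estimator, and let $\hat\varphi$ be $s_*^{-1}\int_0^{s_*}\hat N$ clipped to $[0,1]$. Its means under the two priors differ by $o(1)$. By (B-2),

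$$\mathbb E_0|\hat\varphi-\varphi|+\mathbb E_1|\hat\varphi-\varphi|\ge c_0m^2/p^2-o(1).$$

Since $\int|\hat N-N|\ge s_*|\hat\varphi-\varphi|$, the maximal risk is at least $c\beta^k(m/p)^{3/2}-o(1)$. Here

$$m/p\to\frac1{(k+1)L^{\lceil\log_2k\rceil}},\qquad L\le Ck^6.$$

This gives the bound $\beta^ke^{-C\log^2(k+1)}$. ∎

## References

Bargmann, V., 1961. On a Hilbert space of analytic functions and an associated integral transform, Part I. Commun. Pure Appl. Math. 14, 187–214.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Stat. 39, 1012–1041.

Das, N., Dickhaus, T., 2026. Estimation of the complexity of a network under a Gaussian graphical model. arXiv:2602.21969.

Demko, S., Moss, W.F., Smith, P.W., 1984. Decay rates for inverses of band matrices. Math. Comput. 43, 491–499.

Eldan, R., 2011. An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669.

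Huang, S., Li, J., Sun, L., Ye, J., Fleisher, A., Wu, T., Chen, K., Reiman, E., 2010. Learning brain connectivity of Alzheimer's disease by sparse inverse covariance estimation. NeuroImage 50, 935–949.

Jiang, B., 2015. An empirical estimator for the sparsity of a large covariance matrix under multivariate normal assumptions. Ann. Inst. Stat. Math. 67, 211–227.

Jin, J., Cai, T.T., 2007. Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. J. Am. Stat. Assoc. 102, 495–506.

Kong, W., Valiant, G., 2017. Spectrum estimation from samples. Ann. Stat. 45, 2218–2247.

Kong, W., Valiant, G., 2018. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields 113, 221–253.

Liu, W., 2013. Gaussian graphical model estimation with false discovery rate control. Ann. Stat. 41, 2948–2978.

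Mazumder, R., Hastie, T., 2012. Exact covariance thresholding into connected components for large-scale graphical lasso. J. Mach. Learn. Res. 13, 781–794.

Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206. Springer, 167–241.

Ren, Z., Sun, T., Zhang, C.-H., Zhou, H.H., 2015. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. Ann. Stat. 43, 991–1026.

Schäfer, J., Strimmer, K., 2005. An empirical Bayes approach to inferring large-scale gene association networks. Bioinformatics 21, 754–764.

Stefanski, L.A., Carroll, R.J., 1990. Deconvoluting kernel density estimators. Statistics 21, 169–184.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Witten, D.M., Friedman, J.H., Simon, N., 2011. New insights and faster computations for the graphical lasso. J. Comput. Graph. Stat. 20, 892–900.

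Yuan, M., Lin, Y., 2007. Model selection and estimation in the Gaussian graphical model. Biometrika 94, 19–35.
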